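\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\ri}{\mathrm{i}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\SB}{\delta_{\mathrm{SB}}}
\newcommand{\JS}{\delta_{\mathrm{JS}}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{Rational admissible minimax shrinkage estimators\\
of a normal mean when the scale is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
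We consider admissible minimax estimators $\{1-\psi(\|X\|^2/S)\}X$ of a $p$-variate normal mean
under scaled quadratic loss, where $S$ has $n$ degrees of freedom and $\psi$ is a rational function.
Let $p\geq3$ be fixed, let $n\to\infty$, and allow $\psi$ a degree of at most $K(\log n)^2$.
If $K<7/(9\pi^2)$, the improvement of such estimators on $X$ tends to zero uniformly.
If $K>7/(9\pi^2)$, some of them have risk at most that of the James--Stein estimator plus $o(1)$.
For any degree tending to infinity with $n$, we find the exact exponent of the best improvement at the origin.

\medskip\noindent
\textit{MSC 2020:} Primary 62C15; secondary 62C20, 41A20.

\noindent
\textit{Keywords:} admissibility, Bayes estimators, minimaxity, rational approximation.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper asks how simple the formula for a good admissible minimax estimator of a normal mean
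can be when the variance is unknown. We observe independent variables
\begin{equation}\label{model}
X\sim N_p(\theta,\sigma^2I_p),\qquad S\sim\sigma^2\chi^2_n,\qquad p\geq3,\ n\geq2,
\end{equation}
and an estimate $\delta$ of $\theta$ incurs the loss $\|\delta-\theta\|^2/\sigma^2$.
The estimators of interest are
\begin{equation}\label{class}
\delta_\psi=\{1-\psi(W)\}X,\qquad W=\|X\|^2/S .
\end{equation}
Their risk $R(\mu,\delta_\psi)$ depends only on the length of $\mu=\theta/\sigma$.
Since $X$ is minimax with risk $p$, we call $p-R(\mu,\delta)$ the \emph{gain} of $\delta$.

Let $\eta=1/\sigma^2$, and let $\delta_{a,b}$ be the generalized Bayes estimator for the prior
\begin{equation}\label{prior}
\theta\mid\eta,\lambda\sim N_p\Bigl(0,\frac{1-\lambda}{\eta\lambda}I_p\Bigr),\qquad
\lambda^a(1-\lambda)^b\,\rd\lambda\ \text{ on }(0,1),\qquad \frac{\rd\eta}{\eta}\ \text{ on }(0,\infty).
\end{equation}
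\citet{MS21} proved that $\delta_{a,b}$ is admissible for $-1<a<n/2$ and $b>-1/2$.
\citet{MS23} extended admissibility to $-2<a\leq-1$, and to $a=-2$ with $b\geq0$,
while $a<-2$ gives inadmissibility \citep{MS17}. The lower limit on $a$ is therefore final.
Our subject is the example singled out in the first of these papers,
\begin{equation}\label{SB}
\SB=\Bigl(1-\frac{\alpha_*}{W+1+\alpha_*}\Bigr)X,\qquad \alpha_*=\frac{2(p-2)}{n+2}.
\end{equation}
It was shown there to be admissible and minimax for $n\geq3$ and $p>4n/(n-2)$,
and the 2023 paper covers all $p\geq3$ and $n\geq2$.
Estimators of this form were introduced by \citet{MS05}; see also \citet{MS20} and \citet{M26}.

The estimator $\SB$ has a defect when $n$ is large.
Its gain never exceeds $4p(p-2)/(n+2)$, as follows from \eqref{sure} below.
The estimator $\JS$ of \citet{JS61}, with $\psi(w)=(p-2)/\{(n+2)w\}$, is just as simple and gains
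$(p-2)n/(n+2)$ at the origin, but it is inadmissible.
One would like a slightly longer formula that has the merits of both.
The family \eqref{prior} suggests only a very long one.
By Pfaff's hypergeometric transformation, its $\psi$ is rational of degree at most $k+1$ when $k=n/2-a-b-2$ is a
nonnegative integer, and for fixed $a$ and $b$ this is about $n/2$.

Let $\cA(n,d)$ be the set of estimators \eqref{class} that are minimax, are admissible among all estimators,
and have $\psi$ equal to a ratio of real polynomials of degree at most $d$. Put
\[
G(n,d)=\sup\{p-R(0,\delta):\delta\in\cA(n,d)\}.
\]
Our main result (Theorems \ref{thm.bound} and \ref{thm.attain}) is that, for fixed $p\geq3$ and $\min(n,d)\to\infty$,
\begin{equation}\label{main}
G(n,d)=n^{-1}\exp\{(1+o(1))\cL(n,d)\},
\end{equation}
where
\begin{equation}\label{cL}
\cL(n,d)=\Theta\Bigl(\frac{\pi^2d}{(\log n)^2}\Bigr)\log n,\qquad
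\Theta(x)=\begin{cases}
2\sqrt{x/3} & 0\leq x\leq 1/3,\\
2-16/\{9(1+x)\} & 1/3\leq x\leq 7/9,\\
1 & x\geq 7/9.
\end{cases}
\end{equation}
For fixed $p$ and $d$ the gain at the origin is $O(1/n)$, so no formula of bounded degree removes the defect.
In degree one, $\SB$ itself has the largest gain at the origin (Theorem \ref{thm.one}).
There is a sharp transition at
\[
d=\frac{7}{9\pi^2}(\log n)^2 .
\]
With any smaller constant, the gain tends to zero uniformly in $\mu$.
With any larger constant, members of $\cA(n,d)$ reproduce the risk function of $\delta_{a,b}$ up to a uniform $o(1)$,
for any fixed $-2\leq a<p/2-3$ and $b\geq0$. In particular, they can be asymptotically at least as good as $\JS$.

The link between admissibility and analyticity is classical when the scale is known \citep{Brown71}.
We use a quantitative form of it. An estimator in $\cA(n,d)$ is determined by the logarithmic derivative of a function
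that is holomorphic in a disc of radius $n+p$, so all residues in that disc are positive integers.
Approximation by such logarithmic derivatives has a long history; see \citet{Korevaar64} and the survey
of \citet{DKC}. There the poles are counted with their residues as multiplicities, whereas $d$ counts only distinct poles.
This leads to rates exponential in $\sqrt d$, as in the theorem of \citet{Newman64} on $|x|$.
Our bound adapts the differential inequality of \citet{Carleman33}.
Our construction uses conformally transplanted Gauss rules \citep{HT08}, and its admissibility is proved with the
cutoff in $\eta$ devised by \citet{MS21}.
We know of no earlier result that relates the gain of an admissible minimax estimator to $n$ and $d$.

Section \ref{sec:bound} gives the bound and Section \ref{sec:attain} the estimators that attain it.
Section \ref{sec:cr} discusses the scope of the results. The lemmas are proved in the appendices.

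\section{A bound on the gain of rational estimators}\label{sec:bound}
The following bound holds for every sample size and every degree.
\begin{thm}\label{thm.bound}
For $p\geq3$ and $\epsilon>0$ there is a constant $C=C(p,\epsilon)$ with the following property.
Let $n\geq2$, $d\geq1$ and $\Delta=n^{-1}\exp\{(1+\epsilon)\cL(n,d)\}$. Then every $\delta\in\cA(n,d)$ satisfies
\[
p-R(\mu,\delta)\leq C\min\bigl\{(1+\|\mu\|^2)\Delta,\ \Delta^{1/5}\bigr\}\quad\text{for all }\mu .
\]
\end{thm}
Since $\cL(n,d)\leq2\pi\sqrt{d/3}$, and $\Theta(x)<1$ for $x<7/9$, we obtain the next statement.
\begin{corollary}\label{cor.bound}
Fix $p\geq3$. For fixed $d$, $G(n,d)=O(1/n)$. For $K<7/(9\pi^2)$ there are $C,c>0$ such that the gain of
every $\delta\in\cA(n,d)$ with $d\leq K(\log n)^2$ is at most $Cn^{-c}$ for all $\mu$.
\end{corollary}
In degree one the best estimator at the origin can be identified exactly.
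\begin{thm}\label{thm.one}
Let $p\geq3$ and $n\geq2$. Then $R(0,\delta)>R(0,\SB)$ for every other $\delta\in\cA(n,1)$.
\end{thm}

The proofs show that a rational admissible minimax estimator hardly shrinks until $nW$ is large.
We rescale by putting
\[
m=p+n,\qquad T=mW,\qquad \phi(t)=t\psi(t/m),\qquad\text{so that}\quad \delta_\psi=\Bigl(1-\frac{\phi(T)}{T}\Bigr)X .
\]
Throughout the paper, functions $f$, $r$ and $\phi$ with the same subscripts are related by
\begin{equation}\label{frphi}
r(t)=\frac{tf'(t)}{f(t)},\qquad \phi=\frac{-2r}{1+2r/m},\qquad r=\frac{-\phi}{2(1+\phi/m)} .
\end{equation}
The letters $C$ and $c$ denote positive constants that may change from line to line.
In this section and in Appendix \ref{app:A} they depend only on $p$ and $\epsilon$.

The first lemma gives the form of the Bayes estimators; compare Theorem 3.1 of \citet{MS20}.
\begin{lemma}\label{lem.form}
Let $\nu\neq0$ be a spherically symmetric measure on $\mbR^p$. With $V\sim\chi^2_m$, put
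\begin{equation}\label{marg}
F(\|x\|^2)=\int\frac{e^{-\|x-\mu\|^2/2}}{(2\pi)^{p/2}}\,\nu(\rd\mu),\qquad f(t)=E[F(tV/m)],
\end{equation}
and suppose $F$ is bounded. The generalized Bayes estimator for $\nu(\rd\mu)\,\rd\eta/\eta$ is given by \eqref{frphi}.
If $\nu$ is finite, this estimator minimizes $\int R(\mu,\delta)\nu(\rd\mu)$ in the class \eqref{class}.
\end{lemma}
The next two lemmas record what we need from minimaxity and from admissibility.
\begin{lemma}\label{lem.minimax}
Let $\delta_\psi$ be minimax, and let $Q\sim\chi^2_p$ and $\bar S\sim\chi^2_n/m$ be independent. For $v\geq1$,
\begin{equation}\label{mm}
E[\phi^2(vQ/\bar S)\bar S^2/Q]\leq 2E[\phi(vQ/\bar S)\bar S]\leq4p .
\end{equation}
Further, $p-R(\mu,\delta_\psi)\leq C\|\mu\|^{-1/2}$ for all $\mu\neq0$.
\end{lemma}
\begin{lemma}\label{lem.analytic}
Let $\delta_\psi\in\cA(n,d)$. Then $\{m+\phi(t)\}/(m+t)$ is nonincreasing on $(0,\infty)$ with values in $(0,1]$.
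Further, \eqref{frphi} holds for a function $f$ that is holomorphic in $\{t:(\Im\sqrt t)^2<m\}$ and positive on
$(0,\infty)$, with $f(1)=1$. The function $(1+t/m)^{m/2}f(t)$ is nondecreasing on $[0,\infty)$, and
\begin{equation}\label{growth}
\max_{|t|\leq m/2}|f(t)|\leq2^{m/2}\max_{0\leq t\leq m}f(t).
\end{equation}
\end{lemma}
Together they control $f$ and $r$ on the positive axis.
\begin{lemma}\label{lem.axis}
There is $n_0=n_0(p)\geq3$ such that, for $n\geq n_0$ and $\delta_\psi\in\cA(n,d)$, the function $r$ is rational of degree
at most $d$, has no pole on $[0,\infty]$, and
\[
\sup_{v>0}\int_v^{2v}r^2(t)\frac{\rd t}{t}\leq C,\qquad \max_{0\leq t\leq m}f(t)\leq C .
\]
\end{lemma}
The last lemma is the main step. Once $f$ has begun to grow off the positive axis, it must keep growing.
Each further scale then costs $r$ a number of poles, and \eqref{growth} limits the total growth.
\begin{lemma}\label{lem.key}
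Let $n\geq n_0$, $\pi^2d\leq(7/9)(\log n)^2$ and $\delta_\psi\in\cA(n,d)$. There is $t_0\in(0,m/2]$ such that
$1/t_0\leq C\Delta$ and $|f(t)|\leq C$ for all complex $t$ with $|t|\leq t_0/2$.
\end{lemma}

\subsection{Proof of Theorem \ref{thm.bound}}
The gain is at most $p$. We may therefore assume that $\Delta$ is smaller than any given constant.
Then Lemma \ref{lem.key} applies and $t_0$ is large.
Cauchy's estimate gives $|f'|\leq C/t_0$ for $|t|\leq t_0/4$.
As $f(1)=1$, we have $f\geq1/2$ and $|r(t)|\leq Ct/t_0\leq1$ on $[0,ct_0]$.
By \eqref{frphi}, $|\psi(W)|\leq C/t_0$ whenever $T\leq ct_0$.

Take $\sigma=1$, $Z=X-\mu$ and $g=\delta_\psi-X$. The gain is $E[-2g'Z-\|g\|^2]$, and the variable in brackets is at
most $\min(2\|g\|\|Z\|,\|Z\|^2)$. Using the first bound if $T\leq ct_0$ and the second otherwise,
\[
p-R(\mu,\delta_\psi)\leq\frac{C}{t_0}E[\|X\|\|Z\|]+\frac{E[\|Z\|^2T]}{ct_0}\leq C(1+\|\mu\|^2)\Delta,
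\]
because $E[m/S]=m/(n-2)\leq C$. This is at most $C\Delta^{1/5}$ if $\|\mu\|\leq\Delta^{-2/5}$.
For larger $\|\mu\|$, Lemma \ref{lem.minimax} gives the same bound. \qed

\subsection{Proof of Theorem \ref{thm.one}}
Let $\delta_\psi\in\cA(n,1)$. By \eqref{mm} and Fatou's lemma, $\phi$ has a finite limit at infinity.
Since $X$ is inadmissible, $\psi(w)=\alpha/(w+\gamma)$ with $\alpha\neq0$.
Lemma \ref{lem.analytic} gives $\gamma\geq0$, so $\phi$ is bounded.
Letting $v\to\infty$ in \eqref{mm} yields $\alpha^2n(n+2)/(p-2)\leq2\alpha n$, that is, $0<\alpha\leq\alpha_*$. Now
\[
\frac{f'(t)}{f(t)}=-\frac{m\alpha}{2\{(1+\alpha)t+m\gamma\}}
\]
has a negative residue, while $f$ is holomorphic near $(-m,0]$. Hence $\gamma\geq1+\alpha$ and
\[
0<\psi(w)\leq\frac{\alpha}{w+1+\alpha}\leq\frac{\alpha_*}{w+1+\alpha_*}<1 .
\]
Since $R(0,\delta_\psi)=E[\{1-\psi(W)\}^2\|X\|^2]$ for $\sigma=1$, the result follows. \qed

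\section{Rational generalized Bayes estimators attaining the bound}\label{sec:attain}
The exponent $\cL(n,d)$ and the constant $7/(9\pi^2)$ cannot be improved.
\begin{thm}\label{thm.attain}
Fix $p\geq3$.
\begin{enumerate}
\item\label{part1} If $\min(n,d)\to\infty$, then $\log\{nG(n,d)\}/\cL(n,d)\to1$.
\item\label{part2} Fix $-2\leq a<p/2-3$ and $b\geq0$. For all large $n$ there are $\delta_n\in\cA(n,d_n)$ with
\[
d_n=\Bigl(\frac{7}{9\pi^2}+o(1)\Bigr)(\log n)^2\qquad\text{and}\qquad
\sup_\mu|R(\mu,\delta_n)-R(\mu,\delta_{a,b})|\to0 .
\]
\end{enumerate}
\end{thm}
\citet{Kubokawa91} proved that $\delta_{-2,0}$ dominates $\JS$; see also Remark 1.3 of \citet{MS23}.
This gives the counterpart of Corollary \ref{cor.bound}.
\begin{corollary}
Fix $p\geq3$ and $K>7/(9\pi^2)$. For all large $n$ there are admissible minimax estimators $\delta_n$ of the form
\eqref{class}, rational of degree at most $K(\log n)^2$, with $R(\mu,\delta_n)\leq R(\mu,\JS)+o(1)$ uniformly in $\mu$.
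\end{corollary}

We start from a suitable marginal density for known scale and imitate it by a function
$P(t)(1+t/\tau)^{-N}$, where the polynomial $P$ has high degree but few distinct zeros.
We then show that this function comes from a positive prior.

Risks are computed with the unbiased estimate of \citet{EM76}. If $\phi$ is smooth on $[0,\infty)$, with $\phi(0)=0$ and
$\phi$, $\phi'$ bounded, then $R(\mu,\delta_\psi)-p=E[\cD_nf(T)]$, where
\begin{equation}\label{sure}
\cD_nf(t)=\frac{\phi(t)}{t}\Bigl\{\frac{n+2}{m}\phi(t)-2(p-2)\Bigr\}-4\phi'(t)\Bigl\{1+\frac{\phi(t)}{m}\Bigr\}.
\end{equation}
We define $\cD_\infty f$ by letting $n\to\infty$ in \eqref{frphi} and \eqref{sure}. Put
\[
\Sigma_\epsilon=\{t\in\mathbb{C}:|\arg t|<\epsilon\ \text{ or }\ |t|<\epsilon\}.
\]
\begin{lemma}\label{lem.cont}
Let $f_k$ and $f$ be holomorphic and zero-free on $\Sigma_\epsilon$, and suppose $r_k\to r$ uniformly there, with $r$ bounded.
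If $n_k\to\infty$, the value $n_k=\infty$ being allowed, then
$\sup_{t>0}(1+t)|\cD_{n_k}f_k(t)-\cD_\infty f(t)|\to0$.
\end{lemma}
For a complex vector write $\langle y\rangle=\sum_jy_j^2$, and let $Z\sim N_p(0,I_p)$.
We call a real power series $f_*(t)=\sum_ja_jt^j$ with $a_0=1$ a \emph{target} if there are $\kappa>0$,
$\epsilon_0\in(0,1)$ and $\beta>(p-2)/2$ such that
\begin{itemize}
\item[(T1)] $|a_j|\leq1/\{j!\,\Gamma(1+\kappa j)\}$ for all $j$;
\item[(T2)] on $\Sigma_{\epsilon_0}$, $(1+t)^\beta f_*(t)$ is bounded away from zero and has a finite limit as $t\to\infty$;
\item[(T3)] $\nu_*(\mu)=E[f_*(\langle\mu+\ri Z\rangle)]$ is positive for all $\mu\in\mbR^p$;
\item[(T4)] $\sup_{t>0}(1+t)\cD_\infty f_*(t)<0$.
\end{itemize}
Condition (T3) says that $f_*$ is the marginal density of a positive prior when the scale is known,
and (T4) is minimaxity with some room to spare.
\begin{lemma}\label{lem.target}
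Fix $-2\leq a<p/2-3$ and $b\geq0$, and let $f^{a,b}_n$ be the function \eqref{marg} for the prior \eqref{prior}.
For every $\epsilon_1>0$ there is a target $f_*$ such that
$\sup_{t>0}|\cD_nf^{a,b}_n(t)-\cD_\infty f_*(t)|\leq\epsilon_1$ for all large $n$.
\end{lemma}
By Lemma \ref{lem.analytic}, a singularity $(1+t/\tau)^{-N}$ is allowed only if $\tau\geq m$.
The following lemma moves such a singularity outwards by a factor $e^\Lambda$. It uses $O(\log N)$ new distinct zeros and
hardly changes $r$ near the positive axis.
\begin{lemma}\label{lem.block}
Fix $\Lambda>0$, $\epsilon\in(0,1)$ and $\vartheta\in(2\epsilon,\pi)$, and put $\gamma=\pi/\{2(\pi-\vartheta)\}$.
For every large real $N$ there are $N'\in[7e^{\gamma\Lambda}N,8e^{\gamma\Lambda}N]$ and a real polynomial $P$ of degree
$N'-N$, with $P(0)=1$, that have the following properties.
\begin{enumerate}
\item $P$ has no zeros in $|t|<e^{-1}$, and at most
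$\dfrac{(1+2\epsilon)(\Lambda+24)}{\pi(\vartheta-2\epsilon)}\log N$ distinct zeros.
\item As $N\to\infty$, the function $B(t)=P(t)(1+t)^N(1+e^{-\Lambda}t)^{-N'}$ satisfies
\[
|tB'(t)/B(t)|\leq o(1)\min(|t|,1/|t|)
\]
uniformly on $\{|\arg t|\leq\epsilon\}\cup\{|t|\leq e^{-5}\}\cup\{|t|\geq e^{\Lambda+5}\}$.
\end{enumerate}
\end{lemma}
We apply this lemma repeatedly with a slowly increasing angle $\vartheta$. Define
\[
J(x)=\frac34\quad\Bigl(0\leq x\leq\frac23\Bigr),\qquad J(x)=\frac{9x-2}{9x^2(2-x)}\quad\Bigl(\frac23\leq x\leq1\Bigr).
\]
The function $J$ is continuous and nondecreasing, $J(1)=7/9$, and $x^2J(x)$ is the inverse of $\Theta$ restricted to $[0,7/9]$.
\begin{lemma}\label{lem.chain}
Let $f_*$ be a target and $\epsilon_1>0$. Along a sequence $n\to\infty$, let $L\to\infty$ with $L\leq\log n$ and
$L/\log n\to x_*$, and put $q=ne^{-L}$. There are $\epsilon\in(0,1)$ and, for large $n$, functions
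\[
f_n(t)=P_n(t)(1+t/\tau)^{-N},\qquad N=\deg P_n+\beta,
\]
where $P_n$ is a real polynomial with at most $\{J(x_*)+\epsilon_1\}L^2/\pi^2$ distinct zeros, such that
\begin{itemize}
\item[(a)] $\tau/n\to\infty$ and $N/n\to0$;
\item[(b)] $f_n(qt)\to f_*(t)$ locally uniformly on $\mathbb{C}$, and $r_n(qt)\to r_*(t)$ uniformly on $\Sigma_\epsilon$,
where $r_*$ is bounded;
\item[(c)] for each $\epsilon'>0$ there is $C$ such that, for all large $n$ and all $t\notin(-\infty,-\tau]$,
\[
|f_n(t)|\leq Cf_n(|t|)\,e^{\epsilon'\min(|t|,n)}\max\{1,(2|1+t/\tau|)^{-N}\}.
\]
\end{itemize}
\end{lemma}
The last two lemmas show that $f_n$ defines an admissible estimator.
\begin{lemma}\label{lem.positive}
In Lemma \ref{lem.chain}, suppose that $q\equiv1$ or $q\to\infty$. For large $n$, $f_n$ has the form \eqref{marg} for a
spherically symmetric $C^1$ density $\nu(\mu)$ satisfying, with constants that may depend on $n$,
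\begin{equation}\label{tails}
c\leq(1+\|\mu\|)^{2\beta}\nu(\mu)\leq C,\qquad (1+\|\mu\|)\|\nabla\log\nu(\mu)\|\leq C .
\end{equation}
\end{lemma}
\begin{lemma}\label{lem.blyth}
Let a spherically symmetric $C^1$ density $\nu$ satisfy \eqref{tails} with $(p-2)/2<\beta<m/2$, and suppose its function $\phi$ is bounded.
Then the generalized Bayes estimator for $\nu(\mu)\,\rd\mu\,\rd\eta/\eta$ is admissible among all estimators.
\end{lemma}

\subsection{Proof of Theorem \ref{thm.attain}}
Take $f_n$ from Lemma \ref{lem.chain} with $q\equiv1$ or $q\to\infty$, and let $\delta_n$ be the estimator given by \eqref{frphi}.
The degree of $r_n$ is at most one more than the number of distinct zeros of $P_n$.
Since $\phi_n$ is a M\"obius transform of $r_n$ and $\phi_n(0)=0$, the degree of $\psi_n$ is at most
\begin{equation}\label{degree}
\{J(x_*)+\epsilon_1\}L^2/\pi^2+1 .
\end{equation}
By (b), $\phi_n$ is bounded for large $n$, so $\delta_n$ is admissible by Lemmas \ref{lem.form}, \ref{lem.positive} and \ref{lem.blyth}.
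Applying $\cD_n$ to $t\mapsto f_n(qt)$ gives $q(\cD_nf_n)(qt)$. Hence (b) and Lemma \ref{lem.cont} imply
\begin{equation}\label{sureconv}
\sup_{t>0}\,(1+t)\,|q(\cD_nf_n)(qt)-\cD_\infty f_*(t)|\to0 .
\end{equation}
By (T4), $\cD_nf_n(t)\leq-c/(q+t)$ for large $n$. Thus $\delta_n$ is minimax.
At $\mu=0$ the mean of $T$ is bounded, so Jensen's inequality gives
\begin{equation}\label{gain0}
p-R(0,\delta_n)\geq c/q=ce^L/n .
\end{equation}

[Part \ref{part1}] \ We have $\cL=\cL(n,d)\to\infty$, and Theorem \ref{thm.bound} shows that the upper limit is at most $1$.
For the lower limit, pass to a subsequence on which $\cL/\log n$ converges.
Fix any target and $\epsilon_2\in(0,1)$, and take $L=(1-\epsilon_2)\cL$. Then $q\to\infty$.
Since $J$ is continuous and nondecreasing and $J(\cL/\log n)\cL^2\leq\pi^2d$, the quantity \eqref{degree} is eventually at most $d$
if $\epsilon_1$ is small. By \eqref{gain0}, $\log\{nG(n,d)\}\geq(1-\epsilon_2)\cL-C$. As $\epsilon_2$ is arbitrary, Part \ref{part1} follows.

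[Part \ref{part2}] \ Take $L=\log n$, so that $q=1$ and $x_*=1$, and take $f_*$ from Lemma \ref{lem.target}.
By \eqref{degree} and \eqref{sureconv}, for all large $n$ the degree is at most $(7/9+2\epsilon_1)(\log n)^2/\pi^2$
and the risks of $\delta_n$ and $\delta_{a,b}$ differ by at most $2\epsilon_1$.
Letting $\epsilon_1$ decrease to zero slowly enough as $n\to\infty$ completes the proof. \qed

\section{Concluding remarks}\label{sec:cr}
For fixed dimension, we have determined how far the closed-form estimator of \citet{MS21} can be improved by rational
shrinkage functions. At the origin it is the best in degree one, and its gain has the best order in $n$ for any bounded degree.
A gain that does not vanish requires a degree of order $(\log n)^2$, and this order also suffices.

Admissibility and minimaxity are both needed for the bound.
The James--Stein estimator is minimax and has degree one. The estimator $X/2$ is proper Bayes and has degree zero.
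Each has a gain at the origin that stays away from zero.
On the other hand, the proof of Theorem \ref{thm.bound} uses admissibility only within the class \eqref{class}.

Theorem \ref{thm.attain} is asymptotic. We have not estimated its error terms, and we do not propose its estimators
for moderate $n$. The exponent $1/5$ in Theorem \ref{thm.bound} is not claimed to be sharp.
The results do not cover $p$ growing with $n$, or rational functions of $(X,S)$ outside the class \eqref{class}.

\appendix

\section{Proofs of the lemmas of Section \ref{sec:bound}}\label{app:A}
Risks are computed at $\sigma=1$.

\subsection{Proof of Lemma \ref{lem.form}}
Let $w=\|x\|^2/s$ and $t=mw$. The likelihood is proportional to
$\eta^{m/2}\exp(-\|\sqrt\eta x-\mu\|^2/2-\eta s/2)$.
Integrating out $\mu$ and substituting $V=\eta s$ in $E[\eta\theta\mid x,s]/E[\eta\mid x,s]$ gives
\[
\psi(w)=-2E[VF'(wV)]/E[VF(wV)].
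\]
Here $E[VF'(wV)]=mf'(t)$, and integration by parts gives $E[VF(wV)]=mf(t)+2tf'(t)$. This proves \eqref{frphi}.
For finite $\nu$, the substitution $x=\sqrt s\,y$ shows that $\int\{R(\mu,\delta_\chi)-p\}\nu(\rd\mu)$ is a positive multiple of
\begin{equation}\label{quad}
\int_{\mbR^p}w\bigl\{\chi^2(w)E[VF(wV)]+4\chi(w)E[VF'(wV)]\bigr\}\rd y,\qquad w=\|y\|^2,
\end{equation}
and $\chi=\psi$ minimizes the integrand.

\subsection{Proof of Lemma \ref{lem.minimax}}
Let $g=\delta_\psi-X$. Minimaxity gives $E\|g\|^2\leq4p$ and $E\|g\|^2\leq-2E[g'(X-\mu)]$.
Average over $\mu\sim N_p(0,(v-1)I_p)$. Then $\|X\|^2=vQ$ and $E[X-\mu\mid X,S]=X/v$.
Since $\|g\|^2=\phi^2\bar S^2/(vQ)$ and $-g'X=\phi\bar S$, we obtain the first inequality of \eqref{mm}.
The second follows from it and from $(E[\phi\bar S])^2\leq pE[\phi^2\bar S^2/Q]$.

For the last claim we may assume $\rho=\|\mu\|\geq2$.
Average the law of $X$ over the sphere of means of radius $\rho$.
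At $\|x\|=y$, its density with respect to $N_p(0,\rho^2I_p)$ is at most
\[
C\rho^p\exp\Bigl\{\frac{y^2}{2\rho^2}-\frac{(y-\rho)^2}{2}\Bigr\}(1+y\rho)^{-(p-1)/2}
\leq C\rho^pe^{-(y-\rho)^2/4}(1+y\rho)^{-(p-1)/2}\leq C\rho .
\]
By \eqref{mm} with $v=\rho^2$, $E_\mu\|g\|^2\leq C\rho\cdot4p/\rho^2$.
The gain is at most $2(pE_\mu\|g\|^2)^{1/2}\leq C\rho^{-1/2}$.

\subsection{Proof of Lemma \ref{lem.analytic}}
We first show that $\psi$ is a limit of Bayes solutions, by the argument behind the condition of \citet{Stein55}.
Consider the Hilbert space with norm $\|\chi\|^2=E_0[\|X\|^2\chi^2(W)]$.
Let $\nu$ range over the finite positive combinations of uniform laws on centered spheres with $\nu(\{0\})=1$,
and let $\psi_\nu$ be the minimizer in Lemma \ref{lem.form}. By \eqref{quad},
\begin{equation}\label{regret}
\int\{R(\mu,\delta_\psi)-R(\mu,\delta_{\psi_\nu})\}\nu(\rd\mu)\geq\|\psi-\psi_\nu\|^2 .
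\end{equation}
Suppose the left side exceeds some $e_0>0$ for all $\nu$.
For a finite set $I$ of radii containing $0$, let $\mathcal{K}\subset\mbR^I$ be the convex set of vectors that are
coordinatewise at least $R(\cdot,\delta_\chi)-R(\cdot,\delta_\psi)$ for some $\chi$.
If $(-e_0,0,\dots,0)$ were not in its closure, there would be a vector $k$ with $\inf_{y\in\mathcal{K}}k'y>-e_0k_0$.
Necessarily $k\geq0$, and $k_0>0$ because $0\in\mathcal{K}$. The weights $k/k_0$ would contradict our supposition.
Hence the sets
\[
\{\chi:R(0,\delta_\chi)\leq R(0,\delta_\psi)-e_0/2,\ \ R(\mu,\delta_\chi)\leq R(\mu,\delta_\psi)+1/j\},
\qquad\mu\in\mbR^p,\ j\geq1,
\]
have the finite intersection property. They are bounded, convex and, by Fatou's lemma, closed.
So they are weakly compact and have a common element, which dominates $\delta_\psi$.
This is impossible. By \eqref{regret}, $\psi_{\nu_k}\to\psi$ almost everywhere for some sequence $\nu_k$.

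For each $\nu_k$ we have $F_k(t)=e^{-t/2}\sum_jb_jt^j$ with $b_j\geq0$. Therefore
\[
f_k(t)=(1+t/m)^{-m/2}\sum_jc_jz^j,\qquad z=\frac{t}{m+t},\quad c_j\geq0,
\]
and \eqref{frphi} gives
\[
\frac{m+\phi_k(t)}{m+t}=\Bigl(1+\frac2m\,\frac{\sum_jjc_jz^j}{\sum_jc_jz^j}\Bigr)^{-1}.
\]
This is nonincreasing in $t$ with values in $(0,1]$.
Its almost everywhere limit $(m+\phi)/(m+t)$ is rational, so it is nonincreasing with values in $[0,1]$.
The limit is not identically zero, since $\phi\equiv-m$ violates \eqref{mm}. It is therefore positive.
By monotonicity the convergence is locally uniform on $(0,\infty)$, and so is the convergence $r_k\to r$.

Rescale so that $f_k(1)=1$. Then $f_k$ converges locally uniformly on $(0,\infty)$ to a positive solution of $tf'=rf$.
Since $(1+t/m)^{m/2}f_k$ is nondecreasing, $f_k\leq e^{1/2}$ on $[0,1]$.
From \eqref{marg}, $|F_k((x+\ri y)^2)|\leq e^{y^2/2}F_k(x^2)$ for real $x,y$. Thus $f_k$ is holomorphic in the stated domain and
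\[
|f_k((x+\ri y)^2)|\leq(1-y^2/m)^{-m/2}f_k\Bigl(\frac{x^2}{1-y^2/m}\Bigr),\qquad y^2<m .
\]
By Vitali's theorem the $f_k$ converge throughout that domain. The limit satisfies the same inequality,
which gives \eqref{growth} when $x^2+y^2\leq m/2$.

\subsection{Proof of Lemma \ref{lem.axis}}
For large $n$, $\bar S\in[1/2,2]$ with probability at least $1/2$.
Given such a value, $vQ/\bar S\in[v,2v]$ implies $Q\in[1/2,4]$, where the density of $\log Q$ is bounded below.
Hence \eqref{mm} gives
\begin{equation}\label{L2}
\int_v^{2v}\phi^2(t)\,\rd t/t\leq C
\end{equation}
for $v\geq1$. Choose $t'\in[1,2]$ with $|\phi(t')|\leq C$.
For $t\leq1$, Lemma \ref{lem.analytic} gives $\phi(t')-t'\leq\phi(t)-t\leq0$. So \eqref{L2} holds for all $v>0$.

Suppose $1+\phi(t_1)/m\leq1/8$ for some $t_1>0$, and put $v=\max(t_1,m)$.
By the same monotonicity, $1+\phi/m\leq3/8$ on $[v,2v]$. This contradicts \eqref{L2} for large $n$. Hence
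\begin{equation}\label{rphi}
|r|\leq4|\phi|\qquad\text{and}\qquad r\leq-\phi/2+4\phi^2/m\qquad\text{on }(0,\infty).
\end{equation}
This proves the integral bound, and that neither $r$ nor $\phi$ has a pole on $[0,\infty]$.
In particular $\psi(\infty)=0$, so $\phi$ and $r$ have degree at most $d$.

Put $\Phi(\ell)=\int_0^\ell\phi(e^x)\rd x$. By \eqref{L2}, $|\Phi(\ell)-\Phi(\ell')|\leq C(1+|\ell-\ell'|)$.
Let $\Xi=\log(mQ/S')$ with $S'\sim\chi^2_{n+2}$ independent of $Q$, so that $E|\Xi|\leq C$.
By \eqref{mm}, $E[\phi(e^{x+\Xi})]\geq0$ for $x\geq0$.
Integrating over $x\in[0,\ell]$ gives $E[\Phi(\ell+\Xi)-\Phi(\Xi)]\geq0$, and so $\Phi(\ell)\geq-C$ for $\ell\geq0$.
For $1\leq t\leq m$, \eqref{L2} and \eqref{rphi} now yield
\[
\log f(t)\leq-\Phi(\log t)/2+C(\log m)/m\leq C .
\]
On $[0,1]$ we have $f\leq e^{1/2}$ by Lemma \ref{lem.analytic}.

\subsection{Proof of Lemma \ref{lem.key}}
We may assume $\epsilon<1/4$. It is enough to prove the lemma with $1/(1-3\epsilon)$ in place of $1+\epsilon$ in $\Delta$.
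Write $t=e^\zeta$, with $\zeta=\ell+\ri\vartheta$ in the strip $0\leq\vartheta\leq2\pi$, and put $\ell_1=\log(m/2)$.

[\textbf{Step 1}: growth of $f$] \
By Lemma \ref{lem.axis}, choose $C_1$ with $f<e^{C_1}$ on $[0,m]$. For $\ell<\log m$, put
\[
u(\zeta)=(\log|f(e^\zeta)|-C_1)_+,\qquad Y(\ell)=\Bigl(\int_0^{2\pi}u^2\,\rd\vartheta\Bigr)^{1/2}.
\]
The function $u$ vanishes near the edges of the strip and for very negative $\ell$. By \eqref{growth}, $Y\leq m$ for $\ell\leq\ell_1$.
Locally $u$ is either zero or the positive part of a harmonic function.
So $u^2$ has a locally Lipschitz gradient and Laplacian $2\|\nabla u\|^2$, and $(Y^2)''=2\int\|\nabla u\|^2\rd\vartheta$ almost everywhere.
In particular, $Y'>0$ where $Y>0$. There, $Y'^2\leq\int u_\ell^2\,\rd\vartheta$ by the Cauchy--Schwarz inequality, and so
\begin{equation}\label{carleman}
YY''\geq\int_0^{2\pi}u_\vartheta^2\,\rd\vartheta\geq Y^2/4 .
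\end{equation}
The last step is Wirtinger's inequality: $\int k'^2\geq(\pi/\omega)^2\int k^2$ if $k$ vanishes at the ends of an interval of length $\omega$.
By \eqref{carleman}, $Y'^2-Y^2/4$ is nondecreasing, so $Y'\geq Y/2$.

Let $C_2$ be a large constant, fixed below. If $Y(\ell_1)\leq C_2$, put $\ell_0=\ell_1$. Otherwise define $\ell_0$ by $Y(\ell_0)=C_2$.
Put $t_0=e^{\ell_0}$ and $L=\ell_1-\ell_0$. Since $\log|f|$ is subharmonic, $|f|\leq C$ for $|t|\leq t_0/2$.
As $1/t_0=2e^L/m$, it remains to bound $L$, and we may assume $L>0$.

On $[\ell_0,\ell_1]$ define
\[
\Psi=\tfrac12\log(YY'),\qquad H(\ell)=1+\int_{\ell_0}^\ell\min(\Psi',1/\epsilon).
\]
Then
\begin{equation}\label{Psi}
\Psi'=\tfrac12(Y'/Y+Y''/Y')\geq(Y''/Y)^{1/2}\geq1/2 .
\end{equation}
For $\ell\geq\ell_0+1$, convexity gives $Y(\ell)\geq(Y+Y')(\ell-1)\geq2e^{\Psi(\ell-1)}\geq C_2e^{H(\ell-1)-1}$.
For $\ell\leq\ell_0+1$, we have $Y\geq C_2$ and $H\leq1+1/\epsilon$. In both cases
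\begin{equation}\label{YH}
Y(\ell)\geq C_2e^{-1-1/\epsilon}e^{H(\ell)} .
\end{equation}

[\textbf{Step 2}: where $f$ can be large] \
Let $U$ be the sum of the Green functions of the strip at the poles of $r(e^\zeta)$, counted with multiplicity,
each with singularity $-\log|\zeta-\zeta_j|$. There are at most $d$ poles.
The function $|r|e^{-U}$ is the modulus of a bounded holomorphic function,
so it is at most the Poisson integral of the boundary values $|r(e^\ell)|$.
At distance $\vartheta$ from an edge and horizontal offset $x$, the Poisson kernel of that edge is at most
$C\vartheta/(\vartheta^2+x^2)$ for $|x|\leq1$, and at most $Ce^{-|x|/2}$ otherwise.
Lemma \ref{lem.axis} and the Cauchy--Schwarz inequality give
\[
|r(e^\zeta)|\leq Ce^{U(\zeta)}\min(\vartheta,2\pi-\vartheta)^{-1/2}.
\]
Since $|u_\vartheta|\leq|r|$, there is $C_3=C_3(p)$ such that $u\leq C_3e^{H(\ell)}$ on any vertical segment that starts at an
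edge and on which $U\leq H(\ell)$. By \eqref{YH} and $Y\leq m$, we can fix $C_2=C_2(p,\epsilon)$ so that
\begin{equation}\label{C2}
\sqrt{2\pi}\,C_3e^{H}\leq\epsilon Y\qquad\text{and}\qquad H\leq\log n\qquad\text{on }[\ell_0,\ell_1].
\end{equation}
It follows that $U$ reaches the level $H(\ell)$ on each vertical cross-section with $\ell\in[\ell_0,\ell_1]$.
Let $\vartheta_1$ and $2\pi-\vartheta_2$ be the first and last points where it does so, and put $\omega=2\pi-\vartheta_1-\vartheta_2$.
The function $(u-C_3e^H)_+$ vanishes outside $(\vartheta_1,2\pi-\vartheta_2)$ and has $L^2$ norm at least $(1-\epsilon)Y$.
By Wirtinger's inequality, \eqref{carleman} and \eqref{Psi}, $\Psi'\geq(1-\epsilon)\pi/\omega$.
As $\Psi'\geq1/2$ and $1/H'\leq1/\Psi'+\epsilon$, we obtain
\begin{equation}\label{angle}
\frac{\vartheta_1+\vartheta_2}{2\pi}\leq y:=1+2\epsilon-\frac1{2H'} .
\end{equation}

[\textbf{Step 3}: counting the poles] \
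Extend $H$ as a constant on each side of $[\ell_0,\ell_1]$, and put $v=\min(U/H,1)$.
This function is Lipschitz, equals $1$ near the poles, vanishes on the edges, and decays exponentially as $|\ell|\to\infty$.
By Green's formula, $\iint\nabla U\cdot\nabla v\leq2\pi d$. The integrand vanishes almost everywhere on $\{U\geq H\}$. On $\{U<H\}$ it is
\[
\frac{U_\vartheta^2+U_\ell^2}{H}-\frac{UU_\ell H'}{H^2}\geq\frac{U_\vartheta^2}{H}-\frac{H'^2}{4H}.
\]
For $\ell\in[\ell_0,\ell_1]$, the Cauchy--Schwarz inequality gives
\[
\int_{\{U<H\}}U_\vartheta^2\,\rd\vartheta\geq H^2\Bigl(\frac1{\vartheta_1}+\frac1{\vartheta_2}\Bigr)
\geq\frac{4H^2}{\vartheta_1+\vartheta_2}.
\]
Also $\int H'^2/H\leq\epsilon^{-1}\log(1+L/\epsilon)$. With \eqref{angle}, we conclude that
\begin{equation}\label{count}
\int_{\ell_0}^{\ell_1}\frac{H}{y}\,\rd\ell\leq\pi^2d+C\log(2+L).
\end{equation}

[\textbf{Step 4}: optimization] \
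For any $b_*>0$, the inequality between arithmetic and geometric means gives
\[
\frac Hy+b_*y\geq2\sqrt{b_*H},\qquad
\frac{b_*}{2H'}+2\bigl(\sqrt{b_*}-\sqrt H\bigr)_+^2H'\geq2b_*-2\sqrt{b_*H}.
\]
Adding these, $H/y\geq(1-2\epsilon)b_*-2(\sqrt{b_*}-\sqrt H)_+^2H'$. By \eqref{C2} and \eqref{count},
\begin{equation}\label{calib}
(1-2\epsilon)L\leq\frac1{b_*}\Bigl\{\pi^2d+2\int_0^{\log n}\bigl(\sqrt{b_*}-\sqrt h\bigr)_+^2\rd h\Bigr\}+\frac{C\log(2+L)}{b_*}.
\end{equation}
Let $x=\pi^2d/(\log n)^2$. Take $b_*=\pi\sqrt{3d}$ if $x\leq1/3$, and $b_*=(9/16)(1+x)^2\log n$ otherwise.
In both cases $b_*\geq1$, and the first term on the right of \eqref{calib} equals $\cL(n,d)$.
Hence $(1-3\epsilon)L\leq\cL(n,d)+C$, as required.

\section{Proofs of the lemmas of Section \ref{sec:attain}}\label{app:B}

\subsection{Proof of Lemma \ref{lem.cont}}
We have $\phi_k\to\phi=-2r$ uniformly on $\Sigma_\epsilon$, and all these functions vanish at $0$.
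For $t\geq0$, $\Sigma_\epsilon$ contains the disc of radius $c(1+t)$ about $t$.
By Cauchy's estimate, $(1+t)\phi_k'(t)$ and $(1+t)\phi_k(t)/t$ converge uniformly on $(0,\infty)$ to the corresponding
functions for $\phi$, which are bounded. The claim follows from \eqref{sure}.

\subsection{Proof of Lemma \ref{lem.target}}
Put $\beta_0=p/2+a+1\in[(p-2)/2,p-2)$, and let $F_\beta(t)=E[e^{-\lambda t/2}]$ with $\lambda\sim\mathrm{Beta}(\beta,b+1)$.
Up to a constant factor, $f^{a,b}_n(t)=E[F_{\beta_0}(tV/m)]$.
Substituting $\lambda=x/|t|$ and using dominated convergence, we see that $(1+t)^\beta F_\beta(t)$ extends to a continuous
function of $\beta>0$ and $t\in\{|\arg t|\leq\pi/3\}\cup\{\infty\}$. It is positive on $[0,\infty]$.
Choose $\epsilon_0<1/4$ so that $(1+t)^{\beta_0}F_{\beta_0}(t)$ is bounded away from zero on $\Sigma_{2\epsilon_0}$.

Say that $f_k$ \emph{approaches} $F_{\beta_0}$ if $(1+t)^{\beta_k}f_k\to(1+t)^{\beta_0}F_{\beta_0}$ uniformly on
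$\Sigma_{2\epsilon_0}$, for some $\beta_k\to\beta_0$.
By Cauchy's estimate the functions $r_k$ then converge uniformly on $\Sigma_{\epsilon_0}$ to a bounded limit, so Lemma \ref{lem.cont} applies.
For $v>0$ and $t\in\Sigma_{2\epsilon_0}$ we have $|(1+t)^{\beta_0}F_{\beta_0}(vt)|\leq C(v^{-\beta_0}+e^v)$.
Since $V/m\to1$ in probability and this bound is uniformly integrable at $v=V/m$ for large $n$, $f_n^{a,b}$ approaches $F_{\beta_0}$.
So does $F_\beta(v_0t)$ as $\beta\downarrow\beta_0$ and $v_0\uparrow1$.
It is therefore enough to fix $\beta\in(\beta_0,p-2)$ close to $\beta_0$ and $v_0<1$ close to $1$, and to find targets $f_*$ for which
$(1+t)^\beta\{f_*(t)-F_\beta(v_0t)\}$ is arbitrarily small on $\Sigma_{2\epsilon_0}$.

The number $-2tF_\beta'(t)/F_\beta(t)$ is the mean of the density proportional to $x^{\beta-1}(1-x/t)^be^{-x/2}$ on $(0,t)$.
As $b\geq0$, this family has monotone likelihood ratio in $t$. So the mean increases to $2\beta<2(p-2)$, and it is at least $c\min(t,1)$.
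By \eqref{sure}, $F_\beta$ satisfies (T4), and so does $F_\beta(v_0t)$.

We now use Mittag-Leffler's summation method. Let $\mathcal{H}$ be the Hankel contour formed by the unit circle and the two sides of
$(-\infty,-1]$, and put
\begin{equation}\label{hankel}
f_*(t)=\frac1{2\pi\ri}\int_{\mathcal H}\frac{e^y}{y}F_\beta(v_0y^{-\kappa}t)\,\rd y
=\sum_{j\geq0}\frac{E[\lambda^j](-v_0t/2)^j}{j!\,\Gamma(1+\kappa j)} .
\end{equation}
Then (T1) holds. For $|v|<1$,
\begin{equation}\label{deconv}
E\bigl[e^{-v\langle\mu+\ri Z\rangle/2}\bigr]=(1-v)^{-p/2}\exp\Bigl\{-\frac{v\|\mu\|^2}{2(1-v)}\Bigr\}.
\end{equation}
Consider the two functions of $v$
\[
(1+t)^\beta F_\beta(vt)\qquad\text{and}\qquad(1+\|\mu\|^2)^\beta E[F_\beta(v\langle\mu+\ri Z\rangle)]
\]
on the sector $0<|v|<(1+v_0)/2$, $|\arg v|<c$.
If $c$ is small, $\Re\{v\lambda/(1-v\lambda)\}\geq|v|\lambda/4$ there.
Hence both functions are holomorphic and bounded by $C|v|^{-\beta}$, uniformly in $t\in\Sigma_{2\epsilon_0}$ and $\mu\in\mbR^p$.
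By Cauchy's estimate they are equicontinuous at $v_0$.
By dominated convergence, their averages over $v=v_0y^{-\kappa}$ as in \eqref{hankel} tend to their values at $v_0$ as $\kappa\to0$,
uniformly in $t$ and $\mu$.

For the first function this is the required approximation. It gives (T4), by Lemma \ref{lem.cont}, and the lower bound in (T2).
The limit in (T2) exists by dominated convergence in \eqref{hankel}.
By \eqref{deconv}, the second function at $v_0$ is at least $c(1+\|\mu\|^2)^\beta\Pr\{\lambda\leq1/(1+\|\mu\|^2)\}\geq c$.
This gives (T3) for small $\kappa$.

\subsection{Proof of Lemma \ref{lem.block}}
Let $\Omega$ be the rectangle $-1<\Re\zeta<\Lambda+1$, $\vartheta<\Im\zeta<2\pi-\vartheta$.
Let $\omega_0$ and $\omega_1$ be its harmonic measures at $\ri\pi$ and $\Lambda+\ri\pi$.
The map $\zeta\mapsto e^{\gamma(\zeta-\ri\pi)}$ sends these points to $1$ and $e^{\gamma\Lambda}$.
It sends $\Omega$ onto a half annulus that contains the disc with diameter $(e^{-\gamma},e^{\gamma(\Lambda+1)})$.
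Since $\gamma>1/2$, Harnack's inequality in this disc gives
\[
\omega_0\leq(1-e^{-\gamma})^{-2}e^{\gamma\Lambda}\omega_1\leq6.5\,e^{\gamma\Lambda}\omega_1 .
\]
Choose $N'$ in the stated interval with $N'-N$ an even integer. Then
\[
\rho=N'\omega_1-N\omega_0\geq(N'/14)\,\omega_1 .
\]

Let $k_t(\zeta)=t/(t-e^\zeta)$ and $\vartheta'=\vartheta-2\epsilon$.
For $t$ in the set of Part 2, $k_t-I\{|t|>1\}$ is holomorphic and bounded by $C\min(|t|,1/|t|)$
in the $\vartheta'$-neighborhood of $\Omega$. Moreover,
\[
\int k_t\,\rd\rho=\frac{N't}{t+e^\Lambda}-\frac{Nt}{t+1}.
\]
Suppose $\tilde\rho$ has positive integer masses $e_j$ at points $\zeta_j\in\bar\Omega$, with total $N'-N$, and is symmetric about
$\Im\zeta=\pi$. Then $P(t)=\prod_j(1-te^{-\zeta_j})^{e_j}$ is real and $tB'/B=\int k_t\,\rd(\tilde\rho-\rho)$.
So we need such a $\tilde\rho$, with few atoms, for which $\int k\,\rd(\tilde\rho-\rho)=o(1)$ uniformly over the holomorphic
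$k$ bounded by $1$ in that neighborhood.
By symmetry we work on the half $\Im\zeta\leq\pi$ of $\partial\Omega$.
This arc consists of three segments, and $\rho$ has integer mass on it.

Set aside the measure $\sqrt{\log N}\,\omega_1$. Apply Lemma \ref{lem.gauss} to the rest of $\rho$ on each segment, with
$s=(1+\epsilon)\log N$. The error is $O(N^{-\epsilon})$. Since $2+2\pi+3\pi^2/2<24$, the number of atoms is at most
\[
3+\frac{(1+\epsilon)(\Lambda+24)}{2\pi\vartheta'}\log N .
\]
Keep the integer parts of the weights. The fractional parts have total mass $O(\log N)$.
Apply Lemma \ref{lem.gauss} to them with $s=2\log\log N$. This gives an error $O(1/\log N)$ and $O(\log\log N)$ atoms.
Again keep the integer parts.

What is left, including the measure set aside, has integer mass $O(\sqrt{\log N})$.
Cut it along the arc into consecutive pieces of mass one, splitting atoms if necessary.
The pieces lie on subarcs with disjoint interiors, each of $\omega_1$-measure at most $1/\sqrt{\log N}$.
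Every subarc of positive length has positive harmonic measure, so their lengths $l_j$ tend to zero uniformly.
Replace each piece by a unit mass at its barycenter, a device familiar from \citet{Yul85}.
By Taylor's formula the error is at most $C\sum_jl_j^2=o(1)$.
Adding the mirror images, we obtain at most $(1+2\epsilon)(\Lambda+24)(\log N)/(\pi\vartheta')$ atoms for large $N$.

\subsection{Proof of Lemma \ref{lem.chain}}
[\textbf{Step 1}: the angles] \
We find a convex, piecewise linear $H$ on $[0,1]$, with $H(0)=0$ and all slopes greater than $1/2$, such that
\begin{equation}\label{profile}
x_*H(1)<1,\qquad\int_0^1\frac{H}{1-1/(2H')}\,\rd x<J(x_*)+\epsilon_1 .
\end{equation}
If $x_*\leq2/3$, put $b_*=h_*=3/2$. Otherwise put $h_*=1/x_*$ and $b_*=16/\{9x_*(2-x_*)^2\}\geq h_*$.
The map $h\mapsto2h-(4/3)h^{3/2}b_*^{-1/2}$ is increasing and concave from $[0,h_*]$ onto $[0,1]$.
Its inverse $H_0$ is convex and satisfies $1-1/(2H_0')=(H_0/b_*)^{1/2}$ and $x_*H_0(1)\leq1$.
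For $H_0$, the integral in \eqref{profile} equals $(4/3)b_*^{1/2}h_*^{3/2}-h_*^2=J(x_*)$.

Interpolate $H_0$ linearly on a fine grid. On a piece with values $[h,h']$, the quantity $1-1/(2H')$ is the average of
$(y/b_*)^{1/2}$ over $y\in[h,h']$, which is at least $(2/3)(h'/b_*)^{1/2}$.
So the integrands are uniformly bounded, and the integrals tend to $J(x_*)$ as the mesh tends to zero.
Finally take a convex combination of the interpolant with $x/2$, giving a small weight to the latter. This yields \eqref{profile}.

Put $\vartheta(x)=\pi\{1-1/(2H'(x))\}$, using right derivatives, and $\tilde H(x)=H(x)+x(\log8)/\Lambda$.
Fix $\Lambda$ large and $\epsilon$ small, so that $3\epsilon\leq\epsilon_0$, $2\epsilon<\min\vartheta$, $x_*\tilde H(1)<1$, and
\begin{equation}\label{budget}
(1+2\epsilon)\Bigl(1+\frac{24}{\Lambda}\Bigr)\int_0^1\frac{\tilde H(x)\,\rd x}{\pi\{\vartheta(x)-2\epsilon\}}<\frac{J(x_*)+\epsilon_1}{\pi^2}.
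\end{equation}

[\textbf{Step 2}: definition of $f_n$, and (a)] \
Let $D=\lfloor L/\log L\rfloor$, $N_0=D+\beta$, $M=\lfloor L/\Lambda\rfloor$, $x_k=k\Lambda/L$ and $\tau_k=qLe^{k\Lambda}$.
Let $S_D(v)=\sum_{j\leq D}a_jv^j$. Since $D^{1+\kappa}/L\to\infty$, (T1) gives $|S_D-f_*|\leq2^{-D}$ on $|v|\leq2L$ for large $L$. By (T2),
\begin{equation}\label{taylor}
S_D/f_*\to1\quad\text{uniformly on }\Sigma_{\epsilon_0}\cap\{|v|\leq2L\}.
\end{equation}
Put
\[
\hat f(t)=(1+t/\tau_0)^{-\beta}S_D\Bigl(\frac{t/q}{1+t/\tau_0}\Bigr)=\hat P(t)(1+t/\tau_0)^{-N_0}.
\]
The polynomial $\hat P$ has degree exactly $D$, because $S_D(L)\neq0$.
For $k=0,\dots,M-1$, apply Lemma \ref{lem.block} with the angle $\vartheta(x_k)$, for which $\gamma=H'(x_k)$, and with $N=N_k$.
Call the results $N_{k+1}$, $P^{(k)}$ and $B_k$.
There are finitely many angles and $N_k\geq N_0\to\infty$, so the $o(1)$ in that lemma is uniform in $k$. Define
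\[
f_n(t)=\hat f(t)\prod_{k<M}B_k(t/\tau_k)=\hat P(t)\prod_{k<M}P^{(k)}(t/\tau_k)\,(1+t/\tau_M)^{-N_M}.
\]
This has the stated form with $\tau=\tau_M\in[e^{-\Lambda}nL,nL]$ and $N=N_M$. By convexity of $H$,
\begin{equation}\label{Nk}
\log N_k\leq\log N_0+L\tilde H(x_k).
\end{equation}
Summing the bounds of Lemma \ref{lem.block} gives a Riemann sum.
So the number of distinct zeros is at most $L^2$ times the left side of \eqref{budget}, plus $o(L^2)$.

Since $x_*\tilde H(1)<1$, we have $L\tilde H(1)\leq(1-c)\log n$ for large $n$. Hence $N=o(n)$, which proves (a).
The convex function $L\tilde H(x)-Lx-\log q$ is nonpositive at $x=0$ and $x=1$. So \eqref{Nk} also gives
\begin{equation}\label{Ntau}
\max_{k\leq M}N_k/\tau_k\leq N_0/L\to0 .
\end{equation}

[\textbf{Step 3}: proof of (b)] \
For $|\arg t|\leq\epsilon$ or $|t|\leq e^{-5}\tau_0$, the factors $B_k$ contribute at most
$o(1)\sum_k\min(|t|/\tau_k,\tau_k/|t|)\leq o(1)\min(1,|t|/\tau_0)$ to $r_n(t)$. So it suffices to treat $\hat f$.
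With $v=t/(1+t/L)$ we have $\hat f(qt)=(1+t/L)^{-\beta}S_D(v)$, which tends to $f_*(t)$ locally uniformly.
For $t\in\Sigma_\epsilon$, we have $v\in\Sigma_{2\epsilon}$ and $\min(|t|,L)/2\leq|v|\leq L$.
By \eqref{taylor} and Cauchy's estimate,
\[
\hat r(qt)=-\beta+\frac{L}{L+t}\{r_*(v)+\beta+o(1)\}.
\]
By (T2), $r_*$ is bounded on $\Sigma_{2\epsilon}$ and tends to $-\beta$ at infinity there.
Considering bounded and large $t$ separately, we obtain (b).
In particular $r_n$ is uniformly bounded on $|\arg t|<\epsilon$, and
\begin{equation}\label{poly}
c(1+t)^{-C}\leq f_n(t)\leq C(1+t)^C\qquad(t\geq0).
\end{equation}

[\textbf{Step 4}: proof of (c)] \
By (T1), $\sum_j|a_j|y^j=e^{o(y)}$ as $y\to\infty$.
For $|t|\leq e^5\tau$, \eqref{poly} and $\tau\leq n\log n$ show that the factor $f_n(|t|)$ in (c) can be ignored.

If $|t|\leq e^{-5}\tau_0$, then $|f_n(t)|\leq C\sum_j|a_j|(2|t|)^j\leq Ce^{\epsilon'|t|}$. Since $\tau_0\leq n$, this suffices.

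If $e^{-5}\tau_0<|t|\leq e^5\tau$, let $k\leq M$ be the least index with $|t|\leq e^{-5}\tau_k$, or $k=M$ if there is none.
Then $c\leq|t|/\tau_k\leq C$, and $\prod_{j\geq k}B_j(t/\tau_j)$ is bounded.
The other factors multiply to $\hat P(t)\prod_{j<k}P^{(j)}(t/\tau_j)(1+t/\tau_k)^{-N_k}$. As $N_j\leq7^{j-k}N_k$,
\begin{align*}
\sum_{j<k}\log|P^{(j)}(t/\tau_j)|&\leq\sum_{j<k}N_{j+1}\log(1+e|t|/\tau_j)\leq CN_k,\\
\log|\hat P(t)|&\leq D\log(1+|t|/\tau_0)+\log\sum_j|a_j|L^j\leq CN_k+o(L).
\end{align*}
Also $|1+t/\tau_k|^{-N_k}\leq2^{N_k}\max\{1,(2|1+t/\tau|)^{-N}\}$.
By (a), \eqref{Ntau} and $L\leq\tau_0\leq n$, we have $CN_k+o(L)=o(\min(|t|,n))$, as needed.

If $|t|>e^5\tau$, the factors $B_k$ contribute $o(1)$ to $r_n$ on the whole circle of radius $|t|$.
So their product has comparable moduli at $t$ and $|t|$.
Further, $|\hat f(t)|\leq e^{o(L)}|t/\tau_0|^{-\beta}$, while $\hat f(|t|)\geq cL^{-\beta}|t/\tau_0|^{-\beta}$ by \eqref{taylor}.
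Hence $|f_n(t)|\leq e^{o(L)}f_n(|t|)$, which completes the proof.

\subsection{Proof of Lemma \ref{lem.positive}}
Put $A=m/2$. By (a), $N<A$ and $m<\tau$ for large $n$. Write
\[
f_n(t)=\sum_{j=0}^{\deg P_n}c_j(1+t/\tau)^{-\beta-j}.
\]
Here $c_0>0$, since $c_0\neq0$ and $f_n>0$ on $(0,\infty)$.
Let $\tau\lambda_j/m\sim\mathrm{Beta}(\beta+j,A-\beta-j)$. Euler's integral gives
$E[(1+\lambda_jt/m)^{-A}]=(1+t/\tau)^{-\beta-j}$ for $t\notin(-\infty,-\tau]$. Define
\[
F(t)=\sum_jc_jE[e^{-\lambda_jt/2}],\qquad\nu(\mu)=E[F(\langle\mu+\ri Z\rangle)].
\]
The convolution of \eqref{deconv} with the standard normal density is $e^{-v\|x\|^2/2}$.
So \eqref{marg} holds for $f_n$ and the signed density $\nu$.
By \eqref{deconv}, as $\|\mu\|\to\infty$ the $j$th term of $\nu$ is asymptotic to a positive multiple of $c_j\|\mu\|^{-2\beta-2j}$,
and its gradient is $O(\|\mu\|^{-2\beta-2j-1})$. Therefore \eqref{tails} follows once we show that $\nu>0$ everywhere.

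For $\mu,z\in\mbR^p$ and $x\in\mbR$, put
\[
t=\langle\mu+\ri z\rangle,\qquad y_0=1+2\|z\|^2/\tau,\qquad y=y_0(1+\ri x/\sqrt A),\qquad\varrho=|y|/y_0 .
\]
Since $\Re t\geq-\|z\|^2$, we have $\Re(y+\lambda t/m)\geq y_0/2$ for $0\leq\lambda\leq m/\tau$.
Laplace inversion along $\Re y=y_0$ gives
\[
e^{-\lambda t/2}=\frac{\Gamma(A)A^{1-A}}{2\pi\ri}\int e^{Ay}(y+\lambda t/m)^{-A}\rd y .
\]
Averaging over the $\lambda_j$ and over $z$, we obtain
\begin{equation}\label{invert}
\frac{\nu(\mu)}{f_n(\|\mu\|^2)}=\iint k_n(x,z)\,Q_n\,\frac{e^{-\|z\|^2/2}}{(2\pi)^{p/2}}\,\rd x\,\rd z,
\qquad Q_n=\frac{f_n(t/y)}{f_n(\|\mu\|^2)},
\end{equation}
where $k_n=(2\pi)^{-1}\Gamma(A)A^{1/2-A}e^{Ay}y^{-A}y_0$. By Stirling's formula and $m/\tau\to0$,
\[
k_n(x,z)\to(2\pi)^{-1/2}e^{-x^2/2},\qquad|k_n(x,z)|\leq Ce^{m\|z\|^2/\tau}\varrho^{-A}.
\]

We bound $Q_n$ uniformly in $\mu$. Since $2|1+t/(\tau y)|\geq1/\varrho$, the last factor in (c) at $t/y$ is at most $\varrho^N$.

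Suppose first that $\|z\|\geq\epsilon\|\mu\|/10$. Then $|t/y|\leq\|\mu\|^2+\|z\|^2\leq(1+100/\epsilon^2)\|z\|^2$.
By (c) with a small $\epsilon'$, and by \eqref{poly}, $|Q_n|\leq Ce^{\|z\|^2/8}\varrho^N$.

Suppose next that $\|z\|<\epsilon\|\mu\|/10$. Then $|t-\|\mu\|^2|\leq\epsilon\|\mu\|^2/4$, so $|\arg t|<\epsilon/2$.
As $r_n$ is bounded, $f_n(|t/y|)/f_n(\|\mu\|^2)\leq C|y|^C\leq Ce^{\|z\|^2/8}\varrho^C$.
If $|\arg y|\leq\epsilon/2$, then $|f_n(t/y)|\leq Cf_n(|t/y|)$ for the same reason.
Otherwise $\varrho\geq1/\cos(\epsilon/2)$, and (c) with a small $\epsilon'$ gives
\[
|f_n(t/y)|/f_n(|t/y|)\leq Ce^{\epsilon'n}\varrho^N\leq C\varrho^{A/4+N}.
\]
Since $N=o(A)$, in all cases and for large $n$,
\begin{equation}\label{dom}
|k_nQ_n|\leq Ce^{\|z\|^2/4}\varrho^{-A/2}\leq Ce^{\|z\|^2/4}/(1+x^2/4).
\end{equation}

Now suppose that $\nu(\mu_n)\leq0$ along a subsequence of $n$. We may assume that $\|\mu_n\|\to\infty$ or $\mu_n\to\mu$.
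In the first case $t/(y\|\mu_n\|^2)\to1$ for fixed $(x,z)$, so $Q_n\to1$ because $r_n$ is bounded in the sector.
In the second case (b) gives $Q_n\to1$ if $q\to\infty$, and
$Q_n\to f_*(\langle\mu+\ri z\rangle)/f_*(\|\mu\|^2)$ if $q\equiv1$.
By \eqref{dom} and dominated convergence, \eqref{invert} tends to $1$ or to $\nu_*(\mu)/f_*(\|\mu\|^2)$.
Both limits are positive, by (T3). This contradiction proves the lemma.

\subsection{Proof of Lemma \ref{lem.blyth}}
We use the method of \citet{Blyth51}, in the form of \citet{BH82}. Here $n$ is fixed. Put
\[
h_i(\eta)=\frac{i}{i+|\log\eta|},\qquad k_j(\mu)=\min\{1,(2-\|\mu\|/j)_+\},\qquad w_{ij}=h_i^2k_j^2 .
\]
The functions $h_i$ are those of \citet{MS21}, and a product of two cutoffs is used in \citet{MS23}.
We have $\int h_i^2\,\rd\eta/\eta=2i$ and $\int\eta h_i'^2\,\rd\eta=2/(3i)$.
Let $\delta=x+g(x,s)$ be the estimator. Since $\phi$ is bounded and $p\geq3$,
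\begin{equation}\label{g2}
E[\eta\|g\|^2]\leq CE[\eta S^2/\|X\|^2]\leq C/(1+\|\mu\|^2).
\end{equation}
Let $\Delta_{ij}$ be the excess of the integrated risk of $\delta$ over the Bayes risk for the finite prior
$w_{ij}\nu\,\rd\mu\,\rd\eta/\eta$.
If $\delta'$ dominated $\delta$, then $(\delta+\delta')/2$ would have strictly smaller risk than $\delta$ everywhere.
Since $w_{ij}\geq w_{11}$, the $\Delta_{ij}$ would be bounded away from zero. So it suffices to show $\inf\Delta_{ij}=0$.

Write $\mathcal{M}(\cdot)$ for integration against the density of $(x,s)$ times $\nu(\mu)\,\rd\mu\,\rd\eta/\eta$, and put
$\Xi=\nabla\log\nu-\sqrt\eta\,g$. Integration by parts in $\mu$ gives $\mathcal{M}(\sqrt\eta\,\Xi)=0$ and
\begin{align*}
\Delta_{ij}&=\iint\frac{\|\mathcal{M}(\sqrt\eta\{w_{ij}\Xi+\nabla w_{ij}\})\|^2}{\mathcal{M}(\eta w_{ij})}\,\rd x\,\rd s\\
&\leq2\iint\frac{\|\mathcal{M}(\sqrt\eta\,w_{ij}\Xi)\|^2}{\mathcal{M}(\eta w_{ij})}\,\rd x\,\rd s+16i\int\|\nabla k_j\|^2\nu\,\rd\mu .
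\end{align*}
The last integral is $O(j^{p-2-2\beta})$, which tends to zero.
The preceding integrand is at most $\mathcal{M}(h_i^2\|\Xi\|^2)$, which is integrable by \eqref{tails} and \eqref{g2}.
So we may replace $w_{ij}$ by $h_i^2$ in the limit $j\to\infty$.

Put $\bar h^2=\mathcal{M}(\eta h_i^2)/\mathcal{M}(\eta)$. Then
$\mathcal{M}(\sqrt\eta\,h_i^2\Xi)=\mathcal{M}(\sqrt\eta\,(h_i^2-\bar h^2)\nabla\log\nu)$ and
$\mathcal{M}(\eta(h_i+\bar h)^2)\leq4\mathcal{M}(\eta h_i^2)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{Dij}
\limsup_{j\to\infty}\Delta_{ij}\leq8\iint\mathcal{M}\bigl((h_i-\bar h)^2\|\nabla\log\nu\|^2\bigr)\rd x\,\rd s .
\end{equation}
Under the probability $\mathcal{M}(\eta\,\cdot)/\mathcal{M}(\eta)$, the variable $v=\eta s$ has density proportional to
$v^{m/2}e^{-v/2}F(v\|x\|^2/s)$.
By \eqref{tails}, $(1+t)^\beta F(t)$ is bounded above and below.
So this density is at most $\rho(v)=Cv^{m/2}(1+v^{-\beta})e^{-v/2}$ for all $(x,s)$. The triangle inequality in $L^2$ gives
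\[
\{h_i(\eta)-\bar h\}^2\leq\int_0^\infty\{h_i(\eta)-h_i(v/s)\}^2\rho(v)\,\rd v .
\]
In \eqref{Dij} put $s=V'/\eta$ with $V'\sim\chi^2_n$, and use
\[
\int_0^\infty\{h_i(\eta)-h_i(\eta v/V')\}^2\frac{\rd\eta}{\eta}\leq\frac{2}{3i}\log^2\frac{v}{V'} .
\]
We obtain $\limsup_j\Delta_{ij}\leq(C/i)\int\|\nabla\log\nu\|^2\nu\,\rd\mu$.
The integral is finite because $\beta>(p-2)/2$. Letting $i\to\infty$ finishes the proof.

\section{A preliminary result on quadrature}
The following is a Gauss rule transplanted by a conformal map, in the manner of \citet{HT08}.
\begin{lemma}\label{lem.gauss}
Let $I\subset\mathbb{C}$ be a segment of length $l$, and let $\mathcal{N}$ be its open $\vartheta'$-neighborhood.
For every finite positive measure $\rho$ on $I$ and every $s\geq1$, there is a positive measure $\tilde\rho$ on $I$ of the same mass, with at most
$1+s(l+\pi\vartheta'/2)/(2\pi\vartheta')$ atoms, such that
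\[
\Bigl|\int k\,\rd(\rho-\tilde\rho)\Bigr|\leq C\rho(I)e^{-s}\sup_{\mathcal N}|k|
\]
for all holomorphic $k$ on $\mathcal{N}$. The constant $C$ depends only on $l$ and $\vartheta'$.
\end{lemma}
\begin{proof}
Take $I=[-l/2,l/2]$, and define $\varrho>1$ by $2\pi/\log\varrho=2l/\vartheta'+\pi$.
Let $\mathcal{E}$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $\varrho$.
Let $\Phi$ map $\mathcal{E}$ conformally onto $\mathcal{N}$, with $\Phi(0)=0$ and $\Phi'(0)>0$.
By symmetry, $\Phi([-1,1])=[-x,x]$ for some $x>0$.
By conformal invariance, the least Dirichlet integral of a function equal to $1$ on $[-x,x]$ and to $0$ on $\partial\mathcal{N}$ is
$2\pi/\log\varrho$. The function $1-\operatorname{dist}(\zeta,I)/\vartheta'$ has exactly this Dirichlet integral.
If $x<l/2$, it would be a minimizer and hence harmonic off $[-x,x]$, which it is not. Thus $I\subset\Phi([-1,1])$.

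Pull $\rho$ back by $\Phi$ and take its Gauss rule with $j=\lceil s/(2\log\varrho)\rceil$ nodes, or the measure itself if its support has at most $j$ points.
The rule has positive weights, has its nodes in $\Phi^{-1}(I)$, and is exact up to degree $2j-1$.
By Bernstein's theorem, $k\circ\Phi$ is within $C\varrho^{-2j}\sup|k|$ of a polynomial of that degree on $[-1,1]$.
The image of the rule under $\Phi$ is the required measure.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Blyth(1951)]{Blyth51}
Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility.
\textit{Ann. Math. Statist.} \textbf{22} 22--42.

\bibitem[Brown(1971)]{Brown71}
Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems.
\textit{Ann. Math. Statist.} \textbf{42} 855--903.

\bibitem[Brown and Hwang(1982)]{BH82}
Brown, L. D. and Hwang, J. T. (1982). A unified admissibility proof.
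In \textit{Statistical Decision Theory and Related Topics III} \textbf{1} 205--230. Academic Press, New York.

\bibitem[Carleman(1933)]{Carleman33}
Carleman, T. (1933). Sur une in\'egalit\'e diff\'erentielle dans la th\'eorie des fonctions analytiques.
\textit{C. R. Acad. Sci. Paris} \textbf{196} 995--997.

\bibitem[Danchenko, Komarov and Chunaev(2015)]{DKC}
Danchenko, V. I., Komarov, M. A. and Chunaev, P. V. (2015).
Extremal and approximation properties of simple partial fractions. arXiv:1506.08208.

\bibitem[Efron and Morris(1976)]{EM76}
Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution.
\textit{Ann. Statist.} \textbf{4} 11--21.

\bibitem[Hale and Trefethen(2008)]{HT08}
Hale, N. and Trefethen, L. N. (2008). New quadrature formulas from conformal maps.
\textit{SIAM J. Numer. Anal.} \textbf{46} 930--948.

\bibitem[James and Stein(1961)]{JS61}
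James, W. and Stein, C. (1961). Estimation with quadratic loss.
In \textit{Proc. 4th Berkeley Sympos. Math. Statist. and Prob.} \textbf{1} 361--379.

\bibitem[Korevaar(1964)]{Korevaar64}
Korevaar, J. (1964). Asymptotically neutral distributions of electrons and polynomial approximation.
\textit{Ann. of Math.} \textbf{80} 403--410.

\bibitem[Kubokawa(1991)]{Kubokawa91}
Kubokawa, T. (1991). An approach to improving the James--Stein estimator.
\textit{J. Multivariate Anal.} \textbf{36} 121--126.

\bibitem[Maruyama(2026)]{M26}
Maruyama, Y. (2026). Minimax simple Bayes estimators of a normal variance. arXiv:2603.00553.

\bibitem[Maruyama and Strawderman(2005)]{MS05}
Maruyama, Y. and Strawderman, W. E. (2005). A new class of generalized Bayes minimax ridge regression estimators.
\textit{Ann. Statist.} \textbf{33} 1753--1770.

\bibitem[Maruyama and Strawderman(2017)]{MS17}
Maruyama, Y. and Strawderman, W. E. (2017). A sharp boundary for SURE-based admissibility for the normal means problem
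under unknown scale. \textit{J. Multivariate Anal.} \textbf{162} 134--151.

\bibitem[Maruyama and Strawderman(2020)]{MS20}
Maruyama, Y. and Strawderman, W. E. (2020). Admissible Bayes equivariant estimation of location vectors for spherically
symmetric distributions with unknown scale. \textit{Ann. Statist.} \textbf{48} 1052--1071.

\bibitem[Maruyama and Strawderman(2021)]{MS21}
Maruyama, Y. and Strawderman, W. E. (2021). Admissible estimators of a multivariate normal mean vector when the scale is unknown.
\textit{Biometrika} \textbf{108} 997--1003. Results are quoted from the March 2020 version, arXiv:2003.08571.

\bibitem[Maruyama and Strawderman(2023)]{MS23}
Maruyama, Y. and Strawderman, W. E. (2023). On admissible estimation of a mean vector when the scale is unknown.
\textit{Bernoulli} \textbf{29} 153--180. Numbering as in arXiv:2102.12079.

\bibitem[Newman(1964)]{Newman64}
Newman, D. J. (1964). Rational approximation to $|x|$. \textit{Michigan Math. J.} \textbf{11} 11--14.

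\bibitem[Stein(1955)]{Stein55}
Stein, C. (1955). A necessary and sufficient condition for admissibility. \textit{Ann. Math. Statist.} \textbf{26} 518--522.

\bibitem[Yulmukhametov(1985)]{Yul85}
Yulmukhametov, R. S. (1985). Approximation of subharmonic functions. \textit{Anal. Math.} \textbf{11} 257--282.

\end{thebibliography}
\end{document}
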